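# SIRNET Nuisance Rates: A Short Proof from One Exponential Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

SIRNET (Shi and Lyu, 2026) estimates a treatment effect from partially observed outcomes by fitting seven nuisance functions on shared neural encoders. Its main theorem bounds their errors in terms of two kinds of optimization gap. Two of the functions are regressions on predictions generated from the same training sample, and the original proof treats them with a separate empirical-process argument. We prove the full theorem from a single exponential inequality. Its key feature is that the loss on the labeled units controls both the population error and the error on all training units, labeled or not. The generated targets are then handled by expanding a square. The proof needs no Bernstein inequality, localization, Pinsker inequality, or product cover. The network approximation, the counting bound, and the inference step are also proved directly.

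## 1 Introduction

**Background.** When a primary outcome is missing for some units, a post-treatment surrogate can help to estimate the average treatment effect. Kallus and Mao (2025) derived the efficient score for this problem, and Shi and Lyu (2026) learn its nuisance functions with one multitask ReLU network. Their main theoretical result, Theorem 2 of that paper, gives rates for all seven fitted functions and deduces efficient inference.

Three features complicate the analysis. First, five heads share one objective that mixes squared and cross-entropy losses, so no single head need be nearly optimal for its own loss. Second, the outcome heads are trained only on labeled units. Third, the marginal heads are fitted to the predictions of those outcome heads on the same sample, including its unlabeled units.

**Contributions.** We handle all three features with Lemma 2, which has the form

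$$
\text{error on all training units}+\text{population error}\ \le\ C\cdot\text{excess training loss}+\text{complexity}.
$$

The inequality holds for every network in the sieve, so it can be added across tasks with the weights of the objective. This proves the supervised rate. Its first term is exactly the mean squared error of the generated targets, so the marginal rate follows by algebra and the same lemma. No assumption is added and no logarithmic factor is lost.

## 2 Related Work

**The original proof.** The only earlier proof we know is that of Shi and Lyu (2026). It imports the approximation theorem of Schmidt-Hieber (2020) and bounds the covering number of the sieve. For the supervised heads it combines population risk identities, Pinsker's inequality, a variance bound, and a localized Bernstein argument on a product cover. This step rests on their Lemma 6, for which they refer to a standard argument. For the marginal heads, their Lemma 7 runs a second Bernstein argument over pairs of outcome and marginal networks. We keep their comparison with one joint approximant and their use of Young's inequality, which we apply on the sample. Both concentration arguments are replaced by Lemma 2.

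**Exponential moments and generated targets.** Obtaining fast rates from an exponential moment and a union bound is classical; see Zhang (2006) and van Erven et al. (2015). Splitting a loss into linear and quadratic parts is central to Mendelson (2014) and Liang et al. (2015). Kanade et al. (2022) use empirical and population quadratic terms together. Lemma 2 is a missing-label variant of these ideas, and our contribution is to see that it suffices for the whole theorem. Regression on generated targets is studied by Kennedy (2020) with sample splitting, by Zhang and Bradic (2024) for nested networks, and by van der Laan (2026, Section 5.3) without splitting.

**ReLU approximation and complexity.** Lemmas 3 and 4 are standard in substance and are included for completeness. The first is the counting argument of Schmidt-Hieber (2020). The second uses the spike functions of Yarotsky (2018) and a wider version of the squaring network of Yarotsky (2017); compare Lu et al. (2021). It shares multiplications across cells, as in Petersen and Voigtlaender (2018) and Yarotsky and Zhevnerchuk (2020). Trading parameter magnitude for width is also known; see Nagler (2026).

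## 3 Setup and Methodology

### 3.1 Setup

We observe $n$ independent copies of $O=(X,W,S,R,RY)$. The treatment $W$ and the labeling indicator $R$ are binary, $S=S(W)$, and $Y=Y(W)$. The potential outcomes are integrable, and the target is $\tau_0=\mathbb E[Y(1)-Y(0)]$. Writing $q$ for the function that Shi and Lyu call $\tilde\mu$, the nuisances are

$$
\begin{aligned}
e_0(X)&=\Pr(W=1\mid X), & q_0(W,X,S)&=\mathbb E[Y\mid W,X,S,R=1],\\
r_0(W,X,S)&=\Pr(R=1\mid W,X,S), & \mu_0(w,X)&=\mathbb E[q_0(W,X,S)\mid W=w,X].
\end{aligned}
$$

Counting the arms separately gives seven functions.

**Assumption 1 (Treatment).** We have $(Y(0),Y(1),S(0),S(1))\perp W\mid X$, and $\epsilon<e_0<1-\epsilon$ for some $\epsilon>0$.

**Assumption 2 (Labeling).** We have $R\perp Y\mid W,X,S$, and $\epsilon<r_0<1-\epsilon$.

Together these give $\mu_0(w,X)=\mathbb E[Y(w)\mid X]$, and hence $\tau_0=\mathbb E[\mu_0(1,X)-\mu_0(0,X)]$.

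**Assumption 3 (Smooth representations).** The inputs $X$ and $S$ have coordinates in $[-1,1]$. So do two representations $B^0=b_0(X)$ and $H^0=g_0(B^0,S)$. Almost surely, $e_0$ and $\mu_0(w,\cdot)$ are functions of $B^0$, while $r_0(w,\cdot)$ and $q_0(w,\cdot)$ are functions of $(B^0,H^0)$. Each of these seven outer functions, and each coordinate of $b_0$ and $g_0$, lies in $W^{p,\infty}([-1,1]^d)$ for its own input dimension $d$ and integer $p\ge1$.

This combines Assumptions 3 and 4 of Shi and Lyu. Let $s$ be the smallest of the ratios $p/d$, which is their $s_{\rm comp}$.

### 3.2 Architecture

The network has nine modules: encoders $B=b_\theta(X)$ and $H=g_\theta(B,S)$, three heads on $B$, and four heads on $(B,H)$. Put

$$
m\asymp\{n/(\log n)^3\}^{1/(2s+1)}.
$$

Each module is a layered ReLU network with hidden widths of order $m$ and depth of order $\log m$. The sieve $\Theta_n$ consists of the parameter vectors with entries in $[-K,K]$ and at most $\nu_n$ nonzero entries, where $m\lesssim\nu_n\lesssim m\log m$. Probability heads are clipped to $[\epsilon_0,1-\epsilon_0]$, with $0<\epsilon_0\le\epsilon$ fixed. The other heads are clipped to fixed bounded intervals containing their targets. Clipping the encoders to $[-1,1]$ is optional.

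Shi and Lyu state the sizes as $O(\cdot)$ bounds and take the sieve large enough to contain their approximant. Here $K$ and all implied constants may be any positive numbers. The lower size bounds serve only to produce the approximant (4) below, so the proof also covers every smaller sieve that contains one.

### 3.3 Training Objective

Split the data into a fixed number of folds of comparable sizes. On a given training sample, $P_n$ is the empirical mean, and $P_{n,R=1}$ and $P_{n,w}$ are the means over labeled units and over arm $w$. The symbol $P$ denotes expectation over a new observation, and $P_w$ its version given $W=w$. With fixed positive weights and cross-entropy loss $\ell_{\rm ce}$, set

$$
\widehat{\mathcal R}(\theta)=\lambda_YP_{n,R=1}(Y-q_\theta)^2+\lambda_RP_n\ell_{\rm ce}(R,r_\theta)+\lambda_WP_n\ell_{\rm ce}(W,e_\theta).
$$

Let $\hat e,\hat r,\hat q$ be the heads of any fit $\hat\theta\in\Theta_n$. Let $\hat\mu(w,\cdot)$ be any fit in $\mathcal F_w=\{\mu_\theta(w,\cdot):\theta\in\Theta_n\}$. The optimization gaps are

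$$
\delta_{\rm sup}=\widehat{\mathcal R}(\hat\theta)-\inf_{\Theta_n}\widehat{\mathcal R},
\qquad
\delta_{\mu(w)}=P_{n,w}\{\hat q-\hat\mu(w,\cdot)\}^2-\inf_{f\in\mathcal F_w}P_{n,w}(\hat q-f)^2 .
$$

### 3.4 Estimation and Inference

For $\eta=(e,r,q,\mu)$, put $\pi_1=e$, $\pi_0=1-e$, and $\Psi=\Psi_1-\Psi_0$, where

$$
\Psi_w(O;\eta)=\mu(w,X)+\frac{\mathbf 1\{W=w\}}{\pi_w(X)}\left\{\frac{R(Y-q)}{r}+q-\mu(w,X)\right\}.
$$

Evaluate $\Psi$ at each unit using the nuisances fitted outside its fold. Let $\hat\tau$ be the mean of these values and $n\,\widehat{\rm se}^2$ their sample variance. The quantity $V^*=\operatorname{Var}\Psi(O;\eta_0)$ is the semiparametric efficiency bound (Kallus and Mao, 2025).

## 4 Theoretical Guarantees

Let $\rho_e$ and $\rho_{\mu(w)}$ be the $L^2(P)$ errors of the corresponding fits. Let $\rho_{r(w)}$ and $\rho_{q(w)}$ be the $L^2(P_w)$ errors. In the theorem, errors and gaps are maximized over folds.

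**Theorem 1 (Shi and Lyu, 2026, Theorem 2).** *Let Assumptions 1–3 hold with $s>1/2$. Let $Y-q_0$ be uniformly sub-Gaussian given $(W,X,S)$ and $R=1$. Put $\kappa_n=m^{-2s}+m(\log n)^3/n$.*

*(i) The supervised heads satisfy*

$$
\rho_e^2+\sum_{w=0}^1\{\rho_{r(w)}^2+\rho_{q(w)}^2\}=O_P(\kappa_n+\delta_{\rm sup}).
$$

*(ii) For each arm, the marginal head satisfies*

$$
\rho_{\mu(w)}^2=O_P(\kappa_n+\delta_{\rm sup}+\delta_{\mu(w)}).
$$

*(iii) If all gaps are $o_P(n^{-1/2})$, then all seven errors are $o_P(n^{-1/4})$. If also each evaluation fold is independent of its fits, then*

$$
\sqrt n(\hat\tau-\tau_0)\rightsquigarrow N(0,V^*),\qquad n\,\widehat{\rm se}^2\to_PV^*,
$$

*and Wald intervals have their nominal asymptotic coverage when $V^*>0$.*

The proof is in Appendix A.

## 5 Discussion

**Summary.** The original proof passes to population risks before comparing the generated targets with the ideal ones. It therefore needs concentration jointly in the outcome and marginal networks. Making that comparison on the sample removes the need, because Lemma 2 has already bounded the error of the targets there.

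**Future directions.** The proof bounds the in-sample error of the marginal heads too. This suggests iterating it for the nested regressions that arise with longitudinal surrogates.

**Limitations.** Like the original, the theorem is conditional on the optimization gaps. We make no claim about their size under gradient training.

**AI use statement.** This note and its proofs were produced by an AI system.

## Appendix A: Technical Results and Proof

### A.1 Technical lemmas and proofs

**The exponential inequality.** In the next lemma, $A$ indicates which units enter a loss. It does not appear on the left side of (1).

**Lemma 2.** *Consider $n$ independent copies of $(V,A,\xi)$, with $A\in\{0,1\}$,*

$$
\Pr(A=1\mid V)\ge\epsilon,\qquad \mathbb E[e^{u\xi}\mid V,A=1]\le e^{\sigma^2u^2/2}\quad(u\in\mathbb R).
$$

*Let $\mathcal D_n$ be a nonrandom class of functions of $V$, bounded by a constant $M$, that contains a sup-norm $1/n$-net of size $N_n$. Put $Q(D)=P_n[A(\xi D+D^2/2)]$. Then, uniformly over $D\in\mathcal D_n$,*

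$$
P_nD^2+PD^2\le\frac{16}{\epsilon}\,Q(D)+O_P\!\left(\frac{1+\log N_n}{n}\right).\tag{1}
$$

*Proof.* Fix $t>0$ with $t\sigma^2\le1/2$ and $tM^2\le4$, and set $\gamma=\epsilon t/16$. Since $e^{-x}\le1-x/2$ on $[0,1]$,

$$
\mathbb E[e^{-t(\xi D+D^2/2)}\mid V,A=1]\le e^{-tD^2/4}\le1-tD^2/8.
$$

Averaging over $A$, and using $\gamma D^2\le1$, gives

$$
\mathbb E[e^{-tA(\xi D+D^2/2)}\mid V]\le1-2\gamma D^2\le(1-\gamma D^2)^2\le e^{-\gamma D^2}(1-\gamma D^2).
$$

Multiply by $e^{\gamma D^2}$ and average over $V$. The result is at most $1-\gamma PD^2\le e^{-\gamma PD^2}$. By independence,

$$
\mathbb E\,e^{nG(D)}\le1,\qquad G(D):=\gamma(P_nD^2+PD^2)-tQ(D).
$$

By Markov's inequality and a union bound, the maximum of $G$ over the net exceeds $(x+\log N_n)/n$ with probability at most $e^{-x}$. Moving $D$ to the net changes $G$ by at most $C(1+P_nA|\xi|)/n=O_P(1/n)$. Divide by $\gamma$. ∎

**Complexity and approximation.** The remaining two lemmas are deterministic.

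**Lemma 3.** *Some subset of $\Theta_n$ with log-cardinality $O(m(\log n)^3)$ gives a sup-norm $1/n$-net for all seven heads simultaneously.*

*Proof.* Carry $S$ and $B$ forward along identity channels. Each head is then a composition of at most $L=O(\log m)$ layers applied to $(X,S)$. A layer is an affine map with $O(m)$ inputs and bounded coefficients, followed coordinatewise by a ReLU, an identity, or a fixed clipping.

Hence there is $\Gamma\asymp m$ with three properties in the maximum norm. Each layer is $\Gamma$-Lipschitz. It maps the ball of radius $z\ge1$ into the ball of radius $\Gamma z$. On the former ball, it changes by at most $\Gamma z\beta$ when its parameters move by at most $\beta$. Changing the layers one at a time therefore changes the output by at most $L\Gamma^L\beta$.

Take $\beta=1/(nL\Gamma^L)$, so that $\log(1/\beta)=O((\log n)^2)$. Round each parameter toward zero to a multiple of $\beta$. The rounded vector lies in $\Theta_n$ and is specified by at most $\nu_n$ pairs of a position and a value. Each pair has $O(\beta^{-1}m^2\log m)$ possibilities, so the logarithm of the count is $O(\nu_n(\log n)^2)$. ∎

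**Lemma 4.** *Let $f\in W^{p,\infty}([-1,1]^d)$ take values in a compact interval $J$. Fix $c,K>0$ and integers $L_m\asymp\log m$. For large $m$, some $J$-valued ReLU network is uniformly within $O(m^{-p/d})$ of $f$ and has $L_m$ hidden layers, at most $cm$ units and nonzero parameters, and all parameters in $[-K,K]$.*

*Proof.* Rescale the domain to $[0,1]^d$. Maxima, minima, and clipping are exact ReLU operations, and $z=z_+-(-z)_+$ carries a value through a layer.

*Local polynomials.* Let $2\le N\le m$ be an integer. For $v\in\{0,\dots,N\}^d$, put $a_0=0$, $a_i=v_i/N-x_i$, and

$$
\phi_v(x)=\Bigl(\frac1N-\max_{0\le i\le d}a_i+\min_{0\le i\le d}a_i\Bigr)_+ .
$$

This is the length of the set of $u\in[0,1/N)$ with $\lfloor N(x_i+u)\rfloor=v_i$ for all $i$. Thus $\sum_vN\phi_v=1$, and $\phi_v(x)=0$ unless $\|x-v/N\|_\infty<1/N$.

Write the Taylor polynomial of $f$ at $v/N$ as $\sum_{|\alpha|<p}c_{v,\alpha}x^\alpha$. Its coefficients are uniformly bounded, and Taylor's theorem gives

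$$
f(x)=\sum_{|\alpha|<p}x^\alpha F_\alpha(x)+O(N^{-p}),\qquad F_\alpha=N\sum_vc_{v,\alpha}\phi_v.\tag{2}
$$

Each $F_\alpha$ is bounded, and $F_\alpha/N$ is computed exactly with $O(1)$ layers and $O(N^d)$ bounded parameters. Fix an integer $k\ge2$ and put $t=\lceil p\log_kN\rceil$. The factor $N$ is supplied by $t$ layers, each multiplying by $N^{1/t}\le k$.

*Products.* On $[0,1]$, let $h(z)=z(1-z)$ and $T(z)=\operatorname{dist}(kz,2\mathbb Z)$. Let $I$ be the piecewise linear interpolant of $h$ at the multiples of $1/k$. Then $h-I=k^{-2}h\circ T$, since on each cell both sides are quadratics with leading coefficient $-1$ that vanish at the endpoints. Iterating,

$$
z^2=z-\sum_{j=0}^{t-1}k^{-2j}I(T^{\circ j}(z))+O(N^{-2p}).\tag{3}
$$

One layer of $O(k)$ units computes both $I$ and $T$, so the sum takes $t$ such layers. By $4yz=|y+z|^2-|y-z|^2$ and rescaling, (3) also approximates products of bounded numbers.

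Formula (2) contains a fixed number of products. After clipping to $J$, we obtain error $O(N^{-p})$ with bounded parameters and depth at most $Ct$, where $C$ does not depend on $k$. Choose $k$ so that this depth is below $L_m$ for large $m$, and pad it to $L_m-1$. The size is $O(N^d+\log m)$.

*Constants.* Add a first layer of units $(\pm Kx_i)_+$, and replace each bias by a weight on a constant unit of value $K$. Then replace every hidden unit by $u$ copies and divide its outgoing weights by $u$. For a large fixed $u$, all parameters lie in $[-K,K]$, and the size is still $O(N^d+\log m)$. Take $N=\lfloor(c'm)^{1/d}\rfloor$ with $c'>0$ small. ∎

### A.2 Proof of Theorem 1

For (i) and (ii) it suffices to treat one training sample, whose size is of order $n$. We work on the event that both arms are represented and $P_nR\ge\epsilon/2$. Its probability tends to one.

**The tasks.** For each task $j$ in the table, let $D_j$ be a network's prediction minus the true nuisance, viewed as a function of $V$. A hat marks the fitted error. The variable $\xi$ is the derivative of the loss at the true nuisance.

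| Task $j$ | $V$ | $A$ | Loss at prediction $z$ | $\xi$ |
|---|---|---|---|---|
| $e$ | $X$ | $1$ | $\ell_{\rm ce}(W,z)$ | $(e_0-W)/\{e_0(1-e_0)\}$ |
| $r$ | $(W,X,S)$ | $1$ | $\ell_{\rm ce}(R,z)$ | $(r_0-R)/\{r_0(1-r_0)\}$ |
| $q$ | $(W,X,S)$ | $R$ | $(Y-z)^2$ | $2(q_0-Y)$ |
| $\mu(w)$ | $X$ | $\mathbf 1\{W=w\}$ | $(q_0-z)^2$ | $2\{\mu_0(w,X)-q_0\}$ |

In every row, $\Pr(A=1\mid V)\ge\epsilon$ and $\mathbb E[\xi\mid V,A=1]=0$. In row $q$, the variable $\xi$ is sub-Gaussian by assumption. In the other rows it is bounded, and a centered variable with $|\xi|\le\sigma$ satisfies $\mathbb Ee^{u\xi}\le\cosh(\sigma u)\le e^{\sigma^2u^2/2}$. By Lemma 3, inequality (1) therefore holds for each task with remainder $O_P(\kappa_n)$. Write $Q_j$ for the corresponding $Q$.

**The comparator.** Apply Lemma 4 with a small $c$ to the seven outer functions and, with $J=[-1,1]$, to the coordinates of $b_0$ and $g_0$. Placing these networks in their modules gives a nonrandom $\theta^*\in\Theta_n$. Its representations satisfy $\|B^*-B^0\|_\infty=O(m^{-s})$ and

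$$
\|H^*-H^0\|_\infty\le\|g_{\theta^*}-g_0\|_\infty+\operatorname{Lip}(g_0)\|B^*-B^0\|_\infty=O(m^{-s}).
$$

The true outer functions are also Lipschitz, so the same triangle inequality applies to the heads. Clipping cannot increase their errors. Thus, almost surely,

$$
|D_j^*|\le Cm^{-s}\quad\text{for every task }j.\tag{4}
$$

The average $P_n[A\xi D_j^*]$ has mean zero and variance $O(m^{-2s}/n)$. Hence

$$
|Q_j(D_j^*)|+P_n(D_j^*)^2=O_P(m^{-s}n^{-1/2}+m^{-2s})=O_P(\kappa_n).\tag{5}
$$

**Part (i).** On the clipping intervals, every loss has second derivative between $1$ and a constant. For cross-entropy this derivative is $y/z^2+(1-y)/(1-z)^2$.

Put $\omega_e=\lambda_W$, $\omega_r=\lambda_R$, and $\omega_q=\lambda_Y/P_nR$. These weights lie between two positive constants. Let $\widehat{\mathcal R}_0$ be the objective at the true nuisances. With sums over $j\in\{e,r,q\}$, Taylor's theorem gives

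$$
\sum_j\omega_jQ_j(D_j)\le\widehat{\mathcal R}(\theta)-\widehat{\mathcal R}_0\le\sum_j\omega_j\{Q_j(D_j)+CP_nD_j^2\}.
$$

Use the lower bound at $\hat\theta$ and the upper bound at $\theta^*$. Since $\widehat{\mathcal R}(\hat\theta)\le\widehat{\mathcal R}(\theta^*)+\delta_{\rm sup}$, (5) yields

$$
\sum_j\omega_jQ_j(\hat D_j)\le\delta_{\rm sup}+O_P(\kappa_n).
$$

Adding the three instances of (1) with weights $\omega_j$ now gives

$$
\sum_j\bigl(P_n\hat D_j^2+P\hat D_j^2\bigr)\le C\delta_{\rm sup}+O_P(\kappa_n).\tag{6}
$$

Since $P_wD^2\le PD^2/\epsilon$, this proves (i).

**Part (ii).** Fix $w$ and use $A,\xi,Q,\hat D,D^*$ from row $\mu(w)$. Abbreviate $\mu_0=\mu_0(w,\cdot)$ and put $U=\hat q-q_0$. For a candidate $\mu_0+D$, expanding the square gives

$$
\Lambda(D):=P_nA\{(\hat q-\mu_0-D)^2-(\hat q-\mu_0)^2\}=P_nA\{\xi D+D^2-2UD\}.
$$

As $|2UD|\le D^2/2+2U^2$,

$$
Q(D)-2P_nU^2\le\Lambda(D)\le Q(D)+P_nD^2+2P_nU^2.
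$$

The definition of the gap and $P_nA\le1$ give $\Lambda(\hat D)\le\Lambda(D^*)+\delta_{\mu(w)}$. By (5),

$$
Q(\hat D)\le\delta_{\mu(w)}+4P_nU^2+O_P(\kappa_n).
$$

The term $P_nU^2=P_n\hat D_q^2$ is already bounded in (6). Applying (1) to $\hat D$, for which $P\hat D^2=\rho_{\mu(w)}^2$, proves (ii).

**Part (iii).** Since $s>1/2$,

$$
\kappa_n\asymp\{(\log n)^3/n\}^{2s/(2s+1)}=o(n^{-1/2}).
$$

Thus $\Delta^2:=\sum_jP\hat D_j^2=o_P(n^{-1/2})$, where the sum now runs over all tasks. This proves the first claim.

Shi and Lyu finish by citing Kallus and Mao (2025). For completeness we give the usual cross-fitting argument, with the bias identity that appears as Proposition 3 of Shi and Lyu. Conditioning on $(W,X,S)$ and then on $X$ gives

$$
\begin{aligned}
P\Psi_w(\cdot;\eta)-P\mu_0(w,\cdot)
={}&P\Bigl[\Bigl(1-\frac{\Pr(W=w\mid X)}{\pi_w}\Bigr)(\mu-\mu_0)(w,\cdot)\Bigr]\\
&+P\Bigl[\frac{\mathbf 1\{W=w\}}{\pi_w}\Bigl(1-\frac{r_0}{r}\Bigr)(q-q_0)\Bigr].
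\end{aligned}
$$

In particular, $P\Psi(\cdot;\eta_0)=\tau_0$. Put $Z=\Psi(O;\hat\eta)-\Psi(O;\eta_0)$. Clipping and Cauchy–Schwarz give $|PZ|\le C\Delta^2$. Clipping also gives $|Z|\le C(1+R|Y|)\sum_j|\hat D_j|$. Since $\mathbb E[RY^2\mid W,X,S]$ is bounded, $PZ^2\le C\Delta^2$ and $V^*<\infty$.

Given the fit, the variables $Z_i$ in its evaluation fold are i.i.d. Chebyshev's and Markov's inequalities, applied in each fold, yield

$$
\frac1n\sum_{i=1}^nZ_i=o_P(n^{-1/2}),\qquad\frac1n\sum_{i=1}^nZ_i^2=o_P(1).
$$

Replacing $\hat\eta$ by $\eta_0$ therefore changes the mean of the scores by $o_P(n^{-1/2})$ and their sample standard deviation by $o_P(1)$. The central limit theorem, the law of large numbers, and Slutsky's lemma complete the proof. ∎
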